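# The Cost of Time in Learning Stable PDE Solution Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time neural operators aim to predict a solution at any time without rolling it out, and stability is believed to make them data efficient. This work determines how much short-time data such a prediction needs. We consider an unknown nonlinear evolution on the $n$-dimensional torus that does not increase $L^2$ distances. At any fixed small accuracy, exactly order $N^{n/(n+2s)}$ adaptively chosen one-step solves are necessary and sufficient to predict, for $N$ steps, all solutions that stay in the unit ball of $H^s$. The upper bound holds for every $s>0$ and assumes no differentiability, spectral gap or separation of time scales. The lower bound holds for randomized learners and already for linear unitary groups, so nonlinearity does not change the rate. Every nonexpansive model that fits these samples closely enough has accurate projected rollouts over the whole horizon. If the stability constant exceeds one by any fixed amount, the deterministic cost becomes linear in $N$.

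## 1 Introduction

Predicting an evolving system far into the future is a basic task in scientific computing. A numerical solver or an autoregressive network does it by applying a one-step map $N$ times. Park et al. (2023) proposed to avoid this iteration. Their continuous-time Fourier neural operator (CTFNO) takes time as an input and modulates its weights with sinusoidal features. They proved universality on a bounded time interval, imposed stability as a hard constraint, and observed that the constraint improves data efficiency.

Universality does not say what a long horizon costs. Training targets at late times must be generated, and the obvious way is the rollout that one wished to avoid. Learning the one-step map instead looks worse. The usual error bound asks for one-step accuracy of order $1/N$, and learning a general Lipschitz operator to high accuracy takes exponentially many samples (Kovachki et al., 2024). Stability alone gives no obvious help, since a stable system can oscillate at many unknown frequencies while weak nonlinear effects accumulate.

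In this work, we determine the cost of the horizon. For evolutions that are nonexpansive in $L^2$, with solutions bounded in $H^s(\mathbb T^n)$, the optimal number of one-step solves is

$$
\Theta\big(N^{\,n/(n+2s)}\big).
$$

For large $N$, the entire solution operator therefore needs fewer solves than the rollout of one trajectory. For translation-invariant equations that preserve the zero state, the $H^1$ bound is automatic, which gives $O(N^{1/3})$ solves in one space dimension. We also obtain a generalization guarantee for stabilized models, and show that the stability constant one is a true threshold.

## 2 Background

**Stable evolutions.** Let $\mathcal H$ be a real Hilbert space with norm $|\cdot|$. A map $f:\mathcal H\to\mathcal H$ is *nonexpansive* if $|f(x)-f(y)|\le|x-y|$ for all $x,y$. The main example is the short-time solution map of $\partial_tu+\mathcal A(u)\ni0$ with $\mathcal A$ maximal monotone (Brezis, 1973). This class includes the heat and Schrödinger equations, nonlinear diffusion of $p$-Laplace type, and dispersive equations with monotone damping.

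**Regularity of solutions.** Prior knowledge is described by a nonempty compact convex set $\mathcal K$ in the unit ball of $\mathcal H$. We write $\mathrm{pr}$ for the nearest-point projection onto $\mathcal K$, which is nonexpansive. We assume that the Kolmogorov widths of $\mathcal K$ satisfy

$$
\inf_{\dim W\le D}\ \sup_{x\in\mathcal K}\operatorname{dist}(x,W)\le C_0D^{-\alpha}\quad(D\ge1),
\qquad\text{and we set}\quad \beta=\frac1{2\alpha+1}, \tag{1}
$$

where $\alpha>0$. The Sobolev ball

$$
\mathcal K_s=\Big\{u\in L^2(\mathbb T^n;\mathbb R^{d_u}):\ \sum_{\xi\in\mathbb Z^n}(1+|\xi|^2)^s|\hat u(\xi)|^2\le1\Big\}
$$

is an ellipsoid with semi-axes $\lambda_j\asymp j^{-s/n}$. It satisfies (1) with $\alpha=s/n$ and $\beta=n/(n+2s)$.

**Definition 2.1 (Learning from one-step solves).** A learner knows $\mathcal K$, a horizon $N$ and an accuracy $\epsilon$. It chooses states $x_1,x_2,\dots$ adaptively, observes $f(x_i)$, and returns a function $\mathcal G:\{0,\dots,N\}\times\mathcal K\to\mathcal H$. It *succeeds* if

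$$
|\mathcal G(k,a)-f^k(a)|\le\epsilon\qquad\text{whenever }k\le N\text{ and }a,f(a),\dots,f^k(a)\in\mathcal K .
$$

Let $Q(\mathcal K,N,\epsilon)$ be the least number of queries with which a deterministic learner succeeds for every nonexpansive $f$.

## 3 Prediction without Rollouts

### 3.1 The Learner

The learner repeatedly turns a short approximate trajectory into a much longer one.

1. It finds two times at which the known trajectory nearly repeats. Stability forces the loop between them to have few significant temporal frequencies.
2. It forms a periodic system with a much longer period. This system is nudged toward the loop during a short window and follows $f$ at all other times.
3. It searches for a periodic solution among trigonometric polynomials in time, querying $f$ only at quadrature nodes.
4. It averages the answers with a nonnegative kernel to obtain the longer trajectory.

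As in CTFNO, time enters the result through sinusoids. Here their frequencies are learned.

Step 3 does not need a solution with residual $1/N$. It only needs to exclude all candidates by half-spaces with margin of order $N^{-1/2}$. In step 4, nonexpansiveness then makes *squared* errors add along the trajectory. The search costs about $D$ queries for the first $D$ spatial modes and $ND^{-2\alpha}$ queries for all the others together. Balancing these terms gives $N^\beta$.

### 3.2 Optimal Sample Complexity

**Theorem 3.1.** *Let $s>0$ and $0<\epsilon<2^{-s/2}/4$. There are constants $c,C_\epsilon>0$, independent of $N$, such that for all large $N$,*

$$
c\,N^{n/(n+2s)}\ \le\ Q(\mathcal K_s,N,\epsilon)\ \le\ C_\epsilon\,N^{n/(n+2s)} .
$$

*The lower bound also holds for randomized learners with success probability $2/3$, even if $f$ is known to be the time-one map of a linear unitary group and only one initial state must be predicted.*

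Appendix A proves the upper bound for every set satisfying (1) and allows inexact solves. Appendix B proves the lower bound.

### 3.3 Stability

The stability criterion of Park et al. (2023) bounds the Lipschitz constant of the solution operator uniformly in time, by an arbitrary constant. For long horizons, its value matters.

**Proposition 3.2.** *Let $0<\gamma\le1$, $\epsilon<\gamma/8$, $\mathcal H=\mathbb R$ and $\mathcal K=[0,1]$. Suppose a deterministic learner succeeds for the time-one map of every flow $(S_t)$ with $\sup_{t\ge0}\operatorname{Lip}(S_t)\le1+\gamma$. Then it needs more than $N/2$ queries.*

The proof is in Appendix C.

## 4 Consequences

### 4.1 Learning Time-Dependent PDEs

**Corollary 4.1.** *Let $(S_t)$ be a strongly continuous semigroup of nonexpansive maps on $L^2(\mathbb T^n;\mathbb R^{d_u})$ that commutes with translations and fixes $0$. For every $\epsilon>0$ there is a step $\Delta t>0$ such that, for every $T\ge1$, $O(T^{n/(n+2)})$ evaluations of $S_{\Delta t}$ determine $S_t(a)$ within $\epsilon$ for all $t\in[0,T]$ and all $a\in\mathcal K_1$.*

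*Proof.* We have $|S_ta|\le|a|$ and $|(S_ta)(\cdot+h)-S_ta|\le|a(\cdot+h)-a|$. Taking difference quotients gives $|\partial_iS_ta|\le|\partial_ia|$, so $\mathcal K_1$ is invariant. By compactness, nonexpansiveness and strong continuity, some $\Delta t>0$ satisfies $|S_ta-a|\le\epsilon/2$ for all $a\in\mathcal K_1$ and $t\le\Delta t$. Apply Theorem A.2 to $S_{\Delta t}$ with $N=\lceil T/\Delta t\rceil$ and accuracy $\min(\epsilon,1)/2$. ∎

### 4.2 Stability and Generalization

The surrogate need not be the one that our learner constructs.

**Corollary 4.2.** *Let $x_1,\dots,x_q$, with $q\le C_\epsilon N^\beta$, be the states queried by the learner of Theorem A.2 when it receives exact values of $f$. Let $g$ be any nonexpansive model with*

$$
|g(x_i)-f(x_i)|\le\frac1{C_\epsilon N}\qquad(1\le i\le q).
$$

*Then $|(\mathrm{pr}\circ g)^k(a)-f^k(a)|\le2\epsilon$ whenever $k\le N$ and $a,\dots,f^k(a)\in\mathcal K$.*

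*Proof.* The answers $f(x_i)$ are also admissible inexact answers for $g$. By Theorem A.2, the same output $\mathcal G$ is within $\epsilon$ of the iterates of both $\mathrm{pr}\circ f$ and $\mathrm{pr}\circ g$. ∎

No one-step accuracy is assumed away from the training set. This is a rigorous sense in which a hard stability constraint yields data efficiency.

## 5 Related Work

**Neural PDE Surrogates.** Fourier neural operators (Li et al., 2021) and CTFNO are universal approximators. Chandramoorthy et al. (2026) prove polynomial sample complexity for the solution map at a fixed time, for dissipative equations with stable spectral discretizations. We instead study the dependence on the horizon, with no prescribed form of the equation. Goujon (2026) and Murari et al. (2026) show that norm-constrained networks approximate all finite-dimensional nonexpansive maps. Their results concern expressivity, whereas Corollary 4.2 concerns the training data.

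**Long-Time Prediction.** Fast-forwarding has been studied for linear quantum systems (Atia and Aharonov, 2017). Gonzalez et al. (2025) evaluate predictable nonlinear systems in polylogarithmic parallel time, while still evaluating the dynamics at every step. Cutting-plane methods find approximate fixed points of finite-dimensional nonexpansive maps quickly (Huang et al., 1999), but a fixed point does not determine a trajectory. Dafermos and Slemrod (1973) showed that precompact trajectories of contraction semigroups approach almost periodic motions. Lemma A.5 is a finite-time relative of that result.

**Borrowed Ideas.** Step 2 uses nudging from data assimilation (Azouani et al., 2014), and step 3 is a form of harmonic balance (Urabe, 1965). The search is the center-of-gravity method of Levin (1965) and Newman (1965), run with a Gaussian prior. Its queries are averaged as in the accuracy certificates of Nemirovski et al. (2010). The variance calculation in Lemma A.4 comes from the classical proof of Kirszbraun's theorem, and Lemma A.6 constructs a Bochner–Fejér-type kernel. The lower bound uses the rotation-invariance argument familiar from matrix–vector query complexity (Braverman et al., 2020).

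## 6 Conclusion & Limitations

We determined the optimal order of the number of one-step solves needed to learn a stable solution operator over a long horizon. It depends on spatial regularity and is the same for nonlinear and linear evolutions.

The result counts adaptive queries, not arithmetic operations. The constant $C_\epsilon$ is exponential in a power of $1/\epsilon$, so the construction is not yet a practical solver. The proof needs a Hilbert norm. It does not cover $L^1$-contractive equations such as Burgers' equation, and row normalization alone does not ensure its hypothesis. Our hard examples are not translation invariant, so the exponent in Corollary 4.1 may be improvable within that subclass.

## References

- Atia, Y. and Aharonov, D. Fast-forwarding of Hamiltonians and exponentially precise measurements. *Nature Communications*, 2017.
- Azouani, A., Olson, E. and Titi, E. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.*, 2014.
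- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Brezis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. 1973.
- Chandramoorthy, N., Sanz-Alonso, D. and Waniorek, N. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.
- Dafermos, C. and Slemrod, M. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.*, 1973.
- Gonzalez, X., Kozachkov, L., Zoltowski, D., Clarkson, K. and Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Huang, Z., Khachiyan, L. and Sikorski, K. Approximating fixed points of weakly contracting mappings. *J. Complexity*, 1999.
- Kovachki, N., Lanthaler, S. and Mhaskar, H. Data complexity estimates for operator learning. Preprint, 2024.
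- Levin, A. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965.
- Li, Z. et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Murari, D., Furuya, T. and Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- Nemirovski, A., Onn, S. and Rothblum, U. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- Newman, D. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.
- Park, Y., Choi, J., Yoon, C., Song, C. and Kang, M. Learning PDE solution operator for continuous modeling of time-series. arXiv:2302.00854, 2023.
- Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
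- Urabe, M. Galerkin's procedure for nonlinear periodic systems. *Arch. Rational Mech. Anal.*, 1965.

## A Upper Bound

### A.1 Mathematical Notation

| Symbol | Description |
|---|---|
| $\mathbb Z_P$ | integers modulo $P$ |
| $\mathrm e(x)$ | $\exp(2\pi ix)$ |
| $\hat u(\xi)$ | $P^{-1}\sum_tu(t)\mathrm e(-\xi t/P)$; its support is the *spectrum* of $u$ |
| $\lVert u\rVert^2$ | $P^{-1}\sum_t\lvert u(t)\rvert^2$ |
| $(\varphi*u)(s)$ | $P^{-1}\sum_t\varphi(s-t)u(t)$ |
| $C$, $O(\cdot)$ | constants and bounds depending only on $\alpha$ and $C_0$ |

Fourier coefficients of $\mathcal H$-valued functions lie in the complexification of $\mathcal H$, with its Hermitian inner product.

### A.2 Proof of the Upper Bound

We first recall four classical facts.

**Lemma A.1.**

(a) *(Grünbaum's inequality; Lovász and Vempala, 2007.) Under a log-concave probability density on a Euclidean space, every half-space containing the barycenter has mass at least $1/e$.*

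(b) *(Šidák, 1967.) Centered jointly Gaussian variables satisfy $\mathbb P(|Z_j|\le c\ \forall j)\ge\prod_j\mathbb P(|Z_j|\le c)$.*

(c) *(Carathéodory.) Let $\mathcal F$ be a $k$-dimensional space of real functions on a finite set that contains the constants. Some probability measure on at most $k$ points agrees with the uniform measure on $\mathcal F$.*

(d) *(Minimax.) Let $\ell_1,\dots,\ell_J$ be continuous affine functions on a compact convex set, with $\min_j\ell_j\le c$ everywhere on it. Then some convex combination of them is at most $c$ everywhere on it.*

**Theorem A.2.** *Assume (1). There is $A_*$, depending only on $\alpha$ and $C_0$, with the following property. Let $N\ge1$, $0<\epsilon\le1/2$ and $C_\epsilon=\exp(\epsilon^{-A_*})$. A deterministic learner makes at most $C_\epsilon N^\beta$ queries, all in $\mathcal K$, and returns $\mathcal G$ with*

$$
|\mathcal G(k,a)-(\mathrm{pr}\circ f)^k(a)|\le\epsilon\qquad(a\in\mathcal K,\ 0\le k\le N)
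$$

*for every nonexpansive $f$. This remains true if each answer has an arbitrary error of norm at most $1/(C_\epsilon N)$.*

Replace $f$ by $\mathrm{pr}\circ f\circ\mathrm{pr}$, and project every query and answer. From now on, $f$ maps $\mathcal H$ into $\mathcal K$, and answers lie in $\mathcal K$ and have error at most $\tau$.

The proof has two parts. The first shows how to follow a periodic system with few queries. It rests on a cutting-plane bound that does not involve the ambient dimension.

**Lemma A.3.** *Let $\mathcal C$ be a compact subset of a Hilbert space $\mathcal V$, and let $\rho>0$. Let $\Gamma\succeq I$ be self-adjoint with $\Gamma-I$ of finite rank, and suppose $\|\Gamma^{-1}U\|\le w$ on $\mathcal C$. In round $j$, a player chooses $B_j\in\mathcal V$ and receives an arbitrary unit vector $g_j$. The player can ensure that, after at most*

$$
1+20w^2/\rho^2+3\log\det\Gamma
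$$

*rounds, no $U\in\mathcal C$ satisfies $\langle g_j,U-B_j\rangle\ge\rho$ for all $j$.*

*Proof.* Choose a finite-dimensional subspace $\mathcal V_0$ that contains the range of $\Gamma-I$ and is within $\rho/2$ of every point of $\mathcal C$. Put $\sigma=\rho/4$, and let $\mu$ be the centered Gaussian measure on $\mathcal V_0$ with covariance $\sigma^2\Gamma^2$. Starting from $\mathcal R_0=\mathcal V_0$, let $B_j$ be the barycenter of $\mu$ restricted to $\mathcal R_{j-1}$, and set

$$
\mathcal R_j=\{x\in\mathcal R_{j-1}:\langle g_j,x-B_j\rangle\ge0\}.
$$

Suppose $U\in\mathcal C$ survives $J$ rounds, and let $U_0$ be its projection onto $\mathcal V_0$. Then $\|\Gamma^{-1}U_0\|\le w$ and $\langle g_j,U_0-B_j\rangle\ge2\sigma$. In particular, each cut is a proper half-space of $\mathcal V_0$, so Lemma A.1(a) gives $\mu(\mathcal R_J)\le(1-1/e)^J$.

On the other hand, $\mathcal R_J$ contains $U_0+S$, where

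$$
S=\{z\in\mathcal V_0:|\langle g_j,z\rangle|\le2\sigma\text{ for all }j\le J\}.
$$

Since $S$ is symmetric,

$$
\mu(U_0+S)=e^{-\|\Gamma^{-1}U_0\|^2/2\sigma^2}\int_S\cosh\big(\sigma^{-2}\langle\Gamma^{-2}U_0,z\rangle\big)\,d\mu(z)\ge e^{-8w^2/\rho^2}\mu(S).
$$

The density of $\mu$ is at least $(\det\Gamma)^{-1}$ times that of $N(0,\sigma^2I)$. Lemma A.1(b) therefore gives $\mu(S)\ge0.95^J/\det\Gamma$. As $\log\big(0.95/(1-1/e)\big)>0.4$, we conclude that $0.4J\le8w^2/\rho^2+\log\det\Gamma$. ∎

For every $P\ge1$, condition (1) provides such an operator on $\mathcal H$ with

$$
\log\det\Gamma\le CP^\beta,\qquad|\Gamma^{-1}x|^2\le CP^{\beta-1}\quad(x\in\mathcal K). \tag{2}
$$

To see this, take sums of nearly optimal subspaces in (1). This gives $0=W_{-1}\subset W_0\subset W_1\subset\cdots$, where $\dim W_i\le2^{i+1}$ and $\mathcal K$ is within $C2^{-i\alpha}$ of $W_i$. Choose $L$ with $P^\beta\le2^L<2P^\beta$. Let $\Gamma$ be multiplication by $2^{2\alpha(L-i)}$ on $W_i\ominus W_{i-1}$ for $0\le i\le L$, and the identity on $W_L^\perp$. Then

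$$
\log\det\Gamma\le C\sum_{i\le L}2^i(L-i)\le C2^L,\qquad
|\Gamma^{-1}x|^2\le C\sum_{i\le L}2^{-2i\alpha-4\alpha(L-i)}\le C2^{-2L\alpha}.
$$

This proves (2), because $2\alpha\beta=1-\beta$.

**Lemma A.4.** *Let $(f_t)_{t\in\mathbb Z_P}$ be nonexpansive maps $\mathcal H\to\mathcal K$. Suppose each can be evaluated with error at most $\tau$ and with answers in $\mathcal K$, and that bounds $\omega(s,t)\ge\sup_x|f_s(x)-f_t(x)|$ are known. Let $\varphi\ge0$ be an even function on $\mathbb Z_P$ with mean one and spectrum $E$, and put*

$$
\Sigma=P\tau+\frac1P\sum_{s,t}\varphi(t-s)\,\omega(s,t).
$$

*For $0<\theta\le1$, at most $C|E|^3P^\beta/\theta$ evaluations suffice to find $X:\mathbb Z_P\to\mathcal K$ with spectrum in $E$ such that the trajectory $y_0=X_0$, $y_{t+1}=f_t(y_t)$ satisfies*

$$
|X_t-y_t|^2\le\theta+4\Sigma\qquad(0\le t\le P).
$$

*Proof.* **Quadrature.** Let $V$ be the space of real functions on $\mathbb Z_P$ with spectrum in $E$. It has dimension $|E|$, contains the constants, and is translation invariant. By Lemma A.1(c), some probability measure $\nu$ on at most $|E|^2+1$ points gives the exact mean of every product of two elements of $V$, and of the function $s\mapsto\sum_t\varphi(t-s)\omega(s,t)$.

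Let $\mathcal V$ be the space of $\mathcal H$-valued functions with spectrum in $E$. Then

$$
\|U\|^2=\int|U(s)|^2d\nu(s)=\int|U(s+1)|^2d\nu(s)\qquad(U\in\mathcal V). \tag{3}
$$

**Search.** The set $\mathcal C=\{\varphi*u\mid u:\mathbb Z_P\to\mathcal K\}\subset\mathcal V$ is compact and convex, and its elements take values in $\mathcal K$. Run Lemma A.3 on $\mathcal C$ with $\rho^2=\theta/P$ and with the operator in (2) acting pointwise. Its log-determinant on $\mathcal V$ is at most $C|E|P^\beta$, so there are at most $C|E|P^\beta/\theta$ rounds.

In round $j$, evaluate $f_s$ at $B_j(s)$ for every $s$ in the support of $\nu$. Call the answers $G_j(s)$, and define

$$
\ell_j(U)=\int\Big(|B_j(s)-U(s)|^2-|G_j(s)-U(s+1)|^2\Big)d\nu(s).
$$

By (3), $\ell_j$ is affine. Let $B_j'\in\mathcal V$ minimize $\int|G_j(s)-B_j'(s+1)|^2d\nu$, and put $r_j=B_j'-B_j$. By Pythagoras' theorem,

$$
\ell_j(U)\le\|B_j-U\|^2-\|B_j'-U\|^2=2\langle r_j,U-B_j\rangle-\|r_j\|^2 .
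$$

Give the player $g_j=r_j/\|r_j\|$, or any unit vector if $r_j=0$. If $\ell_j(U)\ge\rho^2$, then $r_j\neq0$ and

$$
\langle g_j,U-B_j\rangle\ge\frac{\rho^2+\|r_j\|^2}{2\|r_j\|}\ge\rho .
$$

When the game ends, we thus have $\min_j\ell_j\le\rho^2$ on $\mathcal C$. Lemma A.1(d) provides probability weights $\pi_j$, determined by the answers, such that

$$
P\sum_j\pi_j\ell_j(U)\le\theta\qquad(U\in\mathcal C). \tag{4}
$$

**Averaging.** For each $t$, the numbers $\pi_j\varphi(t-s)\nu(s)$ form a probability distribution on pairs $(j,s)$, because $\varphi(t-\cdot)\in V$ has mean one. Denote its expectation by $\mathbb E_t$, and regard $B=B_j(s)$ and $G=G_j(s)$ as random vectors. Set

$$
Y_t=\mathbb E_tB,\qquad X_{t+1}=\mathbb E_tG,\qquad v_t=\mathbb E_t|B-Y_t|^2,\qquad v_t'=\mathbb E_t|G-X_{t+1}|^2 .
$$

Then $X$ takes values in $\mathcal K$ and has spectrum in $E$. For any $u:\mathbb Z_P\to\mathcal K$, expanding the squares gives

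$$
\sum_t\Big(\mathbb E_t|B-u_t|^2-\mathbb E_t|G-u_{t+1}|^2\Big)=P\sum_j\pi_j\ell_j(\varphi*u).
$$

Here the terms quadratic in $u$ cancel, by periodicity on the left and by (3) on the right. The left side equals

$$
\sum_t\Big(|Y_t-u_t|^2-|X_t-u_t|^2+v_t-v_t'\Big).
$$

Let $q_t=\max_{x\in\mathcal K}\big(|Y_t-x|^2-|X_t-x|^2\big)$. Taking $x=X_t$ shows that $q_t\ge0$. Choosing each $u_t$ to attain this maximum and using (4), we obtain

$$
\sum_t(q_t+v_t-v_t')\le\theta. \tag{5}
$$

**Error propagation.** Put $\varepsilon_t=\mathbb E_t|G-f_t(B)|$. The last condition on $\nu$ gives $\sum_t\varepsilon_t\le\Sigma$. Since $\mathcal K$ has diameter at most two and $f_t$ is nonexpansive, every $y\in\mathcal H$ satisfies

$$
\mathbb E_t|G-f_t(y)|^2\le\mathbb E_t|f_t(B)-f_t(y)|^2+4\varepsilon_t\le\mathbb E_t|B-y|^2+4\varepsilon_t .
$$

With $c_t=v_t-v_t'+4\varepsilon_t$, this reads

$$
|X_{t+1}-f_t(y)|^2\le|Y_t-y|^2+c_t .
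$$

Taking $y=Y_t$ shows that $c_t\ge0$. Taking $y=y_t\in\mathcal K$ gives

$$
|X_{t+1}-y_{t+1}|^2\le|X_t-y_t|^2+q_t+c_t .
$$

The increments $q_t+c_t$ are nonnegative, and by (5) their sum over a period is at most $\theta+4\Sigma$. ∎

The second part constructs a periodic system to which Lemma A.4 applies. Call $X_0,\dots,X_m\in\mathcal K$ a *$\kappa$-track of length $m$* if some orbit $x_k=f^k(x_0)$ with $x_0\in\mathcal K$ satisfies $|X_k-x_k|\le\kappa$ for all $k\le m$. The learner need not know this orbit.

**Lemma A.5.** *Suppose $\mathcal K$ is within $\eta$ of a $d$-dimensional subspace. Let $X$ be a $\kappa$-track with $|X_{k_1}-X_{k_2}|\le\kappa$, where $p=k_2-k_1>0$. Define $z(t)=X_{k_1+1+t}$ for $0\le t<p$, as a function on $\mathbb Z_p$. Let $\tilde z$ retain the mean of $z$ and the Fourier coefficients with $|\hat z(\xi)|^2>\kappa$. Then $\tilde z$ is $\mathcal H$-valued, has at most $1+1/\kappa$ frequencies, and satisfies*

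$$
\|z-\tilde z\|^2\le21d\kappa+\eta^2 .
$$

*Proof.* The first two claims follow from conjugate symmetry and Parseval's identity.

The underlying orbit satisfies $|x_{k_1+i}-x_{k_2+i}|\le3\kappa$ for all $i\ge0$. Hence $|x_{k_1+1+t+k}-z(t+k)|\le4\kappa$ for $0\le t,k<p$, and nonexpansiveness gives

$$
|z(t+k)-z(t'+k)|\le|z(t)-z(t')|+10\kappa\qquad(t,t',k\in\mathbb Z_p).
$$

Shifting by $-k$ gives the same inequality with the two distances exchanged. Thus $F(t,t')=|z(t)-z(t')|^2$ differs by at most $40\kappa$ from its average $\bar F$ over simultaneous shifts of $t$ and $t'$.

For distinct nonzero $\xi,\xi'$, the Fourier coefficient of $F-\bar F$ at $(\xi,-\xi')$ is $-2\langle\hat z(\xi),\hat z(\xi')\rangle$. The Gram matrix of the discarded coefficients therefore has an off-diagonal part of Frobenius norm at most $20\kappa$. Its diagonal entries are at most $\kappa$, so its operator norm is at most $21\kappa$. Consequently,

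$$
\sum_{\xi\text{ discarded}}|\langle\hat z(\xi),x\rangle|^2\le21\kappa\qquad\text{for every unit vector }x.
$$

Sum this over an orthonormal basis of the subspace. By Parseval's identity, the components orthogonal to the subspace contribute at most $\eta^2$. ∎

**Lemma A.6.** *Let $\Omega\subset\mathbb Z_P$ have $r\ge1$ elements, let $h\ge1$ be an integer, and let $0<\zeta\le1$. There is an even $\varphi\ge0$ with mean one and at most $(2r/\zeta)^{O(r)}h$ frequencies such that a random shift $j$ with law $\varphi(j)/P$ satisfies*

$$
\mathbb E\,|1-\mathrm e(\xi j/P)|^2\le2\zeta\quad(\xi\in\Omega),\qquad\mathbb P\big(|j|\ge P/(2h)\big)\le2\zeta .
$$

*Here $|j|$ is the cyclic distance from $j$ to zero.*

*Proof.* Work modulo $P$. Put $F_0=\{-h,\dots,h\}$, $S=F_0\cup\Omega\cup(-\Omega)$ and $F_{i+1}=F_i+S$. The set $F_i$ is covered by $(2i+1)^{r+1}$ translates of $F_0$. Comparing this polynomial growth with $(1+\zeta)^i$, we find $i=O(r^2/\zeta^2)$ such that $|F_{i+1}|\le(1+\zeta)|F_i|$. Define

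$$
\varphi(t)=\frac1{|F_i|}\Big|\sum_{\xi\in F_i}\mathrm e(\xi t/P)\Big|^2 .
$$

Its spectrum is $F_i-F_i\subset F_{2i+1}$, which has the claimed size. For $\xi\in S$, both $F_i$ and $F_i+\xi$ lie in $F_{i+1}$, so

$$
\hat\varphi(\xi)=\frac{|F_i\cap(F_i+\xi)|}{|F_i|}\ge1-\zeta .
$$

This gives the first estimate. The normalized Dirichlet kernel $(2h+1)^{-1}\sum_{\xi=-h}^h\mathrm e(\xi j/P)$ is at most one and has expectation at least $1-\zeta$. It is at most $1/2$ when $|j|\ge P/(2h)$, which gives the second estimate. ∎

**Lemma A.7.** *There are $A\ge A_0\ge1$, depending only on $\alpha$ and $C_0$, with the following property. Let $0<\delta\le1/2$, $\kappa=\delta^{A_0}$ and $M=\exp(\delta^{-A})$. Suppose $1\le m\le m'$ and $\tau\le1/(Mm')$. Given a $\kappa$-track $X$ of length $m$, at most*

$$
M\,(m'/m)^3\,(m')^\beta
$$

*queries suffice to find an index $b\le m$ and a $\kappa$-track $X'$ of length $m'$ with $|X_0'-X_b|\le\delta$.*

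*Proof.* **Parameters.** Put $\Lambda=\log(8/\delta)$ and $\eta=\delta/(8\Lambda)$. By (1), $\mathcal K$ is within $\eta$ of a subspace of dimension $1\le d\le\delta^{-O(1)}$. Fix $A_0$ so large that $\kappa\le\eta^2/(21d)$. By (1) and the volume bound for finite-dimensional nets, $\mathcal K$ is covered by $n_0\le\exp(\delta^{-O(1)})$ sets of diameter at most $\kappa$. The constant $A$ is chosen last.

If $m<n_0\lceil\Lambda\rceil$, take $b=0$ and roll out $m'$ steps from $X_0$. This uses at most $n_0\lceil\Lambda\rceil m'/m$ queries and has error at most $m'\tau\le\kappa$.

Otherwise, put $p_0=\lfloor m/n_0\rfloor$. Two of the times $0,p_0,\dots,n_0p_0$, say $k_1<k_2$, satisfy $|X_{k_1}-X_{k_2}|\le\kappa$. Their difference $p$ is at least $\max(\Lambda,m/(2n_0))$. Lemma A.5 gives a $p$-periodic $\tilde z$ with spectrum in a set of size $r\le1+1/\kappa$, and $\|z-\tilde z\|\le\sqrt2\,\eta$.

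**The periodic system.** Let $P$ be the multiple of $p$ in $[m'+p,m'+2p)$, so that $P\le3m'$. Regard $\tilde z$ as a function on $\mathbb Z_P$, with frequency set $\Omega$. Put $\lambda_t=\Lambda/p$ for $0\le t<p$ and $\lambda_t=0$ for $p\le t<P$, and define

$$
f_t(x)=(1-\lambda_t)f(x)+\lambda_t\,\mathrm{pr}\,\tilde z(t).
$$

These maps satisfy the hypotheses of Lemma A.4 with

$$
\omega(s,t)=2|\lambda_s-\lambda_t|+\lambda_t|\tilde z(s)-\tilde z(t)|.
$$

Take $\varphi$ from Lemma A.6 with $h=\lceil P/(p\zeta)\rceil$. For each shift $j$, the Cauchy–Schwarz inequality and $\|\tilde z\|\le1$ give

$$
\sum_t\omega(t+j,t)\le4\Lambda\min(1,|j|/p)+\Lambda\Big(\sum_{\xi\in\Omega}|1-\mathrm e(\xi j/P)|^2\Big)^{1/2}.
$$

Averaging over $j$ yields

$$
\Sigma\le3/M+10\Lambda\zeta+\Lambda\sqrt{2r\zeta}.
$$

Choose $\zeta$ to be a sufficiently large fixed power of $\delta$. For large $A$, we then have $\Sigma\le\kappa^2/8$.

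Apply Lemma A.4 with $\theta=\kappa^2/2$. It returns $\tilde X$ with $|\tilde X_t-y_t|\le\kappa$ for $0\le t\le P$. Since $|E|\le\exp(\delta^{-O(1)})\,m'/m$, the number of queries is as claimed when $A$ is large. Between times $p$ and $P$, the trajectory $y$ follows $f$. Hence $X_k'=\tilde X_{p+k}$, for $0\le k\le m'$, is a $\kappa$-track.

**The junction.** Let $x$ be the orbit underlying $X$. For $0\le t<p$,

$$
|y_{t+1}-x_{k_1+t+1}|\le\Big(1-\frac\Lambda p\Big)|y_t-x_{k_1+t}|+\frac\Lambda p\big(|\tilde z(t)-z(t)|+\kappa\big).
$$

It follows that $|y_p-x_{k_2}|\le2e^{-\Lambda}+\Lambda(\sqrt2\,\eta+\kappa)\le\delta/2$. With $b=k_2$, we obtain $|X_0'-X_b|\le\delta/2+2\kappa\le\delta$. ∎

We now chain these extensions. Short tracks are cheap, so the early extensions can be both more accurate and larger in ratio. This avoids any logarithmic loss.

*Proof of Theorem A.2.* First fix $a\in\mathcal K$. For $i\ge1$, put

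$$
\delta_i=\frac{\epsilon}{16i^2},\qquad M_i=\exp(\delta_i^{-A}),\qquad R_i=R^{(1+\beta/6)^{i-1}},
$$

and let $R_0=1$. Since $\log R_i$ grows geometrically in $i$ and $\log M_i$ grows polynomially, we can choose $R=\exp(C\epsilon^{-A})$ such that

$$
R_{i-1}^{\beta/2}\ge2^iM_i\qquad(i\ge2). \tag{6}
$$

Let $L\ge1$ be the least index with $R_L\ge N$, and set $m_i=\lceil N/R_i\rceil$. Then $m_L=1$, $m_0=N$, and $m_{i-1}\le2N/R_{i-1}$ for $1\le i\le L$. If $\tau\le1/(2M_1N)$, then (6) gives $\tau\le1/(M_im_{i-1})$ for all these $i$.

One query at $a$ gives a $\delta_L^{A_0}$-track of length one. For $i=L,\dots,1$, apply Lemma A.7 with $\delta=\delta_i$ to pass from length $m_i$ to length $m_{i-1}$. Each output is accurate enough for the next stage, because $\delta_i\le\delta_{i-1}$.

Stage $i$ uses at most

$$
16M_i\,(R_i/R_{i-1})^3\,R_{i-1}^{-\beta}\,N^\beta
$$

queries. For $i=1$, this is $16M_1R^3N^\beta$. For $i\ge2$, we have $(R_i/R_{i-1})^3=R_{i-1}^{\beta/2}$, so (6) bounds it by $16\cdot2^{-i}N^\beta$. The total is at most $\exp(\epsilon^{-O(1)})N^\beta$.

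Suppose a track approximates $f^{k_0+k}(a)$ with error at most $\varepsilon'$ for all its indices $k$. By nonexpansiveness, the track produced from it in stage $i$ approximates $f^{k_0+b+k}(a)$ with error at most $\varepsilon'+3\delta_i$. All errors are therefore at most $4\sum_i\delta_i<\epsilon/2$. The time intervals of consecutive tracks overlap, the first begins at zero, and the last has length $N$. Together they cover $\{0,\dots,N\}$.

Finally, repeat the construction for every point of an $\epsilon/2$-net of $\mathcal K$. By (1), there is such a net with $\exp(\epsilon^{-O(1)})$ points. Define $\mathcal G(k,a)$ to be the prediction for the net point nearest to $a$. Since $f^k$ is nonexpansive, the error is at most $\epsilon$. ∎

## B Lower Bound

We hide the determinant of a random orthogonal matrix in the direction of a slow oscillation.

**The instance.** Let $e_j$ be the principal directions of $\mathcal K_s$, with semi-axes $1=\lambda_1\ge\lambda_2\ge\cdots$. Note that $\lambda_2\ge2^{-s/2}$. For large $N$, choose an odd integer $m\ge3$ such that

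$$
m\asymp N^{n/(n+2s)},\qquad142\sqrt{m/N}\le\lambda_{4m}. \tag{7}
$$

Identify $\operatorname{span}(e_1,e_2)$ with $\mathbb C$ and $\operatorname{span}(e_{2m+1},\dots,e_{4m})$ with $\mathbb C^m$. Put

$$
\theta=\frac\pi{2N},\qquad\rho^2=\frac{2\sin\theta}{1+\sin\theta}\le\frac\pi N,\qquad c=\sqrt{1-\rho^2}.
$$

Let $O$ be a Haar-distributed real orthogonal $m\times m$ matrix, and let $\varsigma=\det O$. For $(x,y)\in\mathbb C\oplus\mathbb C^m$, write $z=Oy$ and define

$$
f(x,y)=\big(cx-i\rho z_1,\ (\rho x+icz_1,\,z_2,\dots,z_m)\big).
$$

Extend $f$ by the identity on the orthogonal complement. The displayed map is unitary, so it is the time-one map of a unitary group.

**The determinant controls the trajectory.** The matrix $\operatorname{diag}(\varsigma,1,\dots,1)O$ is Haar distributed on $SO(m)$. Since $m$ is odd, it has a nonzero fixed space. Choose a unit vector $v$ uniformly from that space. By conjugation invariance, $v$ is uniform on the sphere. The density of $v_1$ is at most $\sqrt{m/(2\pi)}$, so with probability at least $0.9$,

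$$
|v_1|\ge\frac1{10\sqrt m}. \tag{8}
$$

Assume (8), and set

$$
y^*=\frac{\rho}{(1-i\varsigma c)\,v_1}\,v .
$$

Since $Ov=(\varsigma v_1,v_2,\dots,v_m)$, substitution gives $f(1,y^*)=(\chi,y^*)$, where

$$
\chi=\frac{c-i\varsigma}{1-i\varsigma c}=\frac{2c-i\varsigma\rho^2}{2-\rho^2}=e^{-i\varsigma\theta}.
$$

Thus $|f(1,y^*)-\chi\cdot(1,y^*)|\le\theta|y^*|$. Because $f$ is a complex-linear isometry on $\mathbb C\oplus\mathbb C^m$, for $k\le N$ we get

$$
|f^k(1,0)-(\chi^k,0)|\le(2+k\theta)|y^*|\le40\sqrt{\pi m/N}\le\lambda_{4m}/2,
$$

using (7) and (8).

Take $a=(\lambda_2/2)(1,0)$. Along its first $N$ iterates, the squared $H^s$ norm is at most $1/4+1/16$, so they remain in $\mathcal K_s$. Moreover, the first complex coordinate of $f^N(a)$ is within $\lambda_2/4$ of $-i\varsigma\lambda_2/2$. Since $\epsilon<\lambda_2/4$, an $\epsilon$-accurate prediction of $f^N(a)$ reveals $\varsigma$. A learner with success probability $2/3$ therefore guesses $\varsigma$ with probability at least $0.9\cdot2/3=0.6$.

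**Few queries do not reveal the determinant.** Fix the learner's random seed. Each evaluation of $f$ can be computed from two products of $O$ with real vectors, and we give these products to the learner. Let $\mathcal S$ be the span of the real vectors queried.

By induction on the queries, the conditional law of $O$ given the answers is uniform among orthogonal matrices with the observed restriction to $\mathcal S$. If fewer than $m/2$ evaluations are made, then $\mathcal S\neq\mathbb R^m$. Right multiplication by a reflection that fixes $\mathcal S$ preserves this conditional law and reverses the determinant. Every guess of $\varsigma$ is then correct with probability exactly $1/2$.

Hence at least $m/2\asymp N^{n/(n+2s)}$ queries are necessary. Together with Theorem A.2, this proves Theorem 3.1. ∎

## C Stability

**Proof of Proposition 3.2.** Run the learner on $f(x)=x+1/N$, and suppose it queries $x_1,\dots,x_q$ with $q\le N/2$. The set $I=\bigcup_i[x_i,x_i+1/N]$ has measure at most $1/2$.

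Let $h$ be the continuous piecewise linear function with $h(0)=0$, slope $1$ on $I$, and slope $1+\gamma$ elsewhere. The flow

$$
S_t(x)=h^{-1}\big(h(x)+t/N\big)
$$

satisfies $\operatorname{Lip}(S_t)\le1+\gamma$ for every $t$. It also satisfies $S_1(x_i)=f(x_i)$ for all $i$, so the learner returns the same prediction for $f$ and for $S_1$.

We have $f^N(0)=1$. For $y=S_N(0)$, we have $1=h(y)\ge(1+\gamma)y-\gamma/2$, and hence $y\le1-\gamma/4$. Both trajectories stay in $[0,1]$ up to time $N$. The prediction at time $N$ therefore has error at least $\gamma/8>\epsilon$ for one of them. ∎
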